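# The Cost of Model Selection in Two-Step MDL Codes on Arbitrary Noisy Sequences

Claude

*Autonomous unpublished manuscript*

***Abstract*—A two-step code based on the minimum description length (MDL) principle selects one model, whereas a Bayes code mixes all models. Under a common prior, the difference of their code lengths is known to vanish for regular finite hierarchical classes that contain an optimal model. We study the class of Markov models of all orders, in which there is in general no optimal model. Let an arbitrary sequence be corrupted by independent noise of arbitrarily small positive rate. We prove that, unless the result is nearly incompressible, the difference tends to zero in mean, uniformly over all sequences. No stationarity, mixing, or bound on the order is assumed. When the selected order is large, the difference is with high probability doubly exponentially small in that order. FSMX (context tree) models behave in the opposite way. There are two-state hidden Markov sources on which selecting the order costs at most $\exp(-n^c)$ nats with high probability, while selecting the tree costs at least $n^{1-\epsilon}$ nats.**

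***Index Terms*—Anti-concentration, Bayes code, individual sequences, Markov order, minimum description length (MDL) principle, universal coding.**

## I. Introduction

A universal code for a hierarchy of models can describe the best model and then the data, or it can use the mixture of all models. We call the first the MDL code and the second the Bayes code. Under a common prior the Bayes code is never longer, and the difference is the cost of selecting a model.

Goto, Matsushima, and Hirasawa [5] analyzed this difference without assuming that the source belongs to the class. They proved that it is $o(1)$ for a finite hierarchical class, whether linearly or partially ordered. Their proof uses laws of the iterated logarithm to show that the posterior converges to a fixed optimal model.

The hierarchies used for universal coding are infinite, however. The standard ones are the Markov models of all orders [12] and the FSMX models of all depths [16]. Unless the source has finite memory, none of these models is optimal and the selected model keeps changing. A consistency argument then says nothing about the cost of selection.

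Later work does not cover this situation. For Markov sources, the selected order is consistent if the orders are restricted to $o(\log n)$ [3], and it can be inconsistent without a restriction [4]. The posterior on context trees concentrates when the depth is bounded and the source is in the class [7], [11]. For stationary sources of infinite memory, Talata [14] bounded the growth of the selected order under continuity conditions, but these bounds do not say how many orders share the posterior. Finally, for i.i.d. data and finitely many equally wrong models, the central limit theorem makes the posterior favor one model at random [6], [18].

In this paper, we show that selecting the Markov order is asymptotically free on every compressible sequence that contains a little independent noise. We also show that selecting an FSMX model can cost $n^{1-\epsilon}$ nats on such sequences. Thus the linear and the partial order, which behave alike in [5], behave very differently when the class is infinite.

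The proof does not locate the selected order. It shows that two competitive orders almost never have nearly equal code lengths. Using random perturbations to separate the best solution from the second best is an idea from smoothed analysis [1], [13], and noisy individual sequences were studied in [15]. We also use random restrictions and Walsh expansions [10], and an anti-concentration inequality for polynomials [2], [9]. The new step is to exhibit a large quadratic part in the difference of any two such code lengths.

## II. Preliminaries

Let $\mathcal X$ be an alphabet of size $A\ge2$ that contains the symbols $0$ and $1$. We write $x_i^j=x_i\cdots x_j$ and $x^n=x_1^n$. For a word $s$ of length $|s|$, let $N(s)$ be its number of occurrences in $x^n$, and put $N^\circ(s)=\sum_bN(sb)$. Logarithms are natural unless a base is shown. The letter $C$ denotes a constant that may change from line to line.

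### A. The Markov Model Class

Give each transition vector of the model of order $m$ the Dirichlet$(1/2,\ldots,1/2)$ prior [8]. For $m<n$ the mixture over the parameters is

$$P(x^n|m)=A^{-m}\prod_{s\in\mathcal X^m}\left\{\frac{\Gamma(A/2)}{\Gamma(N^\circ(s)+A/2)}\prod_{b\in\mathcal X}\frac{\Gamma(N(sb)+1/2)}{\Gamma(1/2)}\right\},\tag{1}$$

and $P(x^n|m)=A^{-n}$ for $m\ge n$. In sequential form, (1) assigns probability $1/A$ to each of the first $m$ symbols and to every symbol whose context has not occurred before.

Let $P(m)>0$, $m=0,1,\ldots$, be any prior on the orders. The two code lengths are

$$L_{\rm MDL}(x^n)=-\log\max_mP(m)P(x^n|m),\qquad L_{\rm Bayes}(x^n)=-\log\sum_mP(m)P(x^n|m).\tag{2}$$

The first is the MDL code of Type 2 in [5]. Let $\hat m$ be the least order attaining the maximum. As observed in [5], the difference is

$$G_n=L_{\rm MDL}(x^n)-L_{\rm Bayes}(x^n)=-\log P(\hat m|x^n).\tag{3}$$

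### B. The FSMX Model Class

For this class let $\mathcal X=\{0,1\}$, and let the past before time $1$ be known to the encoder and the decoder. A model is a finite complete binary context tree $T$, identified with its set of leaves. Its prior probability is $P(T)=2^{-(2|T|-1)}$.

Let $\tilde N(w)$ count the occurrences of $w$ that end at one of the times $1,\ldots,n$. Put $n_s=\tilde N(s0)+\tilde N(s1)$ and

$$P(x^n|T)=\prod_{s\in T}K_s,\qquad K_s=\frac{\Gamma(\tilde N(s0)+1/2)\,\Gamma(\tilde N(s1)+1/2)}{\pi\,\Gamma(n_s+1)}.\tag{4}$$

The Bayes code is context-tree weighting [16], and the MDL code is context-tree maximizing [17]. We denote the selected tree by $\hat T$ and the difference of the code lengths by $G_n^{\rm tree}=-\log P(\hat T|x^n)$.

## III. Analysis for the Markov Model Class

### A. Assumptions

Fix $0<\delta\le1/A$. The following is our only assumption on the source.

*Condition 1:* There is a random element $U$ such that, given $U$, the symbols $X_1,\ldots,X_n$ are independent and

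$$\Pr\{X_t=b\,|\,U\}\ge\delta\qquad\text{for all }t\text{ and all }b\in\mathcal X.$$

The source may depend on $n$. □

We use the constants

$$c=\frac{\delta}{1000},\qquad\gamma=\frac{\delta}{40\log(1/\delta)},\qquad l_n=\left\lceil\frac{3\log n}{\delta}\right\rceil .$$

Note that $0<\gamma<0.02$. We call the data *compressible* if the event

$$\mathcal C_n=\{L_{\rm Bayes}(X^n)\le n\log A-n^{1-\gamma}\}\tag{5}$$

occurs. This requires only a vanishing saving per symbol over the uncoded length.

### B. Examples of Sources

*Example 1 (Individual Sequence):* Let $u^n\in\mathcal X^n$ be arbitrary. Replace each symbol independently, with probability $A\delta$, by a uniformly distributed symbol. The result satisfies Condition 1. The sequence $u^n$ may be chosen with full knowledge of the codes. □

*Example 2 (Output of a Noisy Channel):* Pass any random process through a memoryless channel whose transition probabilities are at least $\delta$. Condition 1 holds with $U$ equal to the input. This includes every hidden Markov source, on any state space, whose emission probabilities are at least $\delta$. □

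### C. Essential Lemmas for Analysis (Separation of Code Lengths)

For $k<l$ put

$$F_{kl}=\log P(X^n|l)-\log P(X^n|k).$$

The first lemma separates two fixed orders.

*Lemma 1:* For fixed $k<l$ and $R>0$, we have $\Pr\{|F_{kl}|\le R\}\to0$ as $n\to\infty$, uniformly over the sources satisfying Condition 1.

*Proof:* See Appendix A. □

The second lemma is the core of the paper. It covers orders as large as a multiple of $\log n$. At such orders many contexts occur only a few times, and the Laplace approximation is not available.

*Lemma 2:* There is an $l_1$, depending only on $\delta$ and $A$, with the following property. Under Condition 1, for $l_1\le l\le l_n$, $0\le k<l$, and every real $y$,

$$\Pr\left\{|F_{kl}-y|\le e^{5cl},\ -\log P(X^n|l)\le n\log A-\tfrac12n^{1-\gamma}\right\}\le e^{-cl}.\tag{6}$$

*Proof:* See Appendix B. □

### D. Main Results for the Markov Model Class

*Theorem 1:* For every positive prior on the orders,

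$$\lim_{n\to\infty}\ \sup\,E\left[G_n\mathbf 1_{\mathcal C_n}\right]=0,\tag{7}$$

where the supremum is over all sources satisfying Condition 1.

*Theorem 2:* There is a constant $C$, depending only on $\delta$ and $A$, such that under Condition 1, for every positive prior, every $n$, and every $l_0$,

$$\Pr\left\{\mathcal C_n,\ \hat m\ge l_0,\ G_n>\exp(-e^{c\hat m})\right\}\le C\left(e^{-cl_0/2}+\frac1n\right).\tag{8}$$

*Proof of Theorems 1 and 2:* We may assume that $n$ is large in terms of $\delta$ and $A$. Put $a_m=P(m)P(X^n|m)$ and $B=\sum_ma_m$.

Let $\mathcal N$ be the event that no word of length $l_n$ occurs twice. Condition on $U$ and reveal the symbols from left to right. The words of length $l$ at two given positions then coincide with probability at most $e^{-\delta l}$, even if they overlap. Hence $\Pr(\mathcal N^c)\le n^2e^{-\delta l_n}\le1/n$.

On $\mathcal N$ we have $P(X^n|m)=A^{-n}$ for all $m\ge l_n$. On $\mathcal N\cap\mathcal C_n$ it follows that

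$$\sum_{m\ge l_n}a_m\le B\exp(-n^{1-\gamma}),\qquad\hat m<l_n,\qquad a_{\hat m}\ge\frac B{2l_n}.\tag{9}$$

Let $l^*$ be the largest $l\in[l_1,l_n)$ for which the event in (6) occurs for some $k<l$ with $y=\log(P(k)/P(l))$. Put $l^*=l_1$ if there is none. For this $y$ we have $F_{kl}-y=\log(a_l/a_k)$. Lemma 2 and the union bound give

$$\Pr\{l^*\ge l\}\le Ce^{-cl/2}\qquad\text{for all }l.\tag{10}$$

Suppose that $\mathcal N\cap\mathcal C_n$ occurs, that $m\ne\hat m$, and that $j=\max(m,\hat m)$ lies in $(l^*,l_n)$. We claim that $a_m\le a_{\hat m}\exp(-e^{5cj})$. Otherwise (9) and $e^{5cl_n}=O(n^{0.015})$ give

$$P(X^n|j)\ge a_j\ge\frac{B}{2l_n}\exp(-e^{5cl_n})\ge A^{-n}\exp\left(\tfrac12n^{1-\gamma}\right).$$

The event in (6) would then occur for the pair $m,\hat m$, contrary to $j>l^*$.

At most $j$ orders $m\neq\hat m$ have $\max(m,\hat m)=j$. Therefore, on $\mathcal N\cap\mathcal C_n$ and for $l^*<l\le l_n$,

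$$G_n\le e^{G_n}-1\le\sum_{\substack{m\ne\hat m\\ \max(m,\hat m)<l}}\frac{a_m}{a_{\hat m}}+\sum_{j\ge l}j\exp(-e^{5cj})+2l_n\exp(-n^{1-\gamma}).\tag{11}$$

There is an $l_2=l_2(\delta,A)$ such that the last two terms add up to at most $\exp(-e^{cl})$ whenever $l_2\le l\le l_n$.

If $\hat m>l^*$ and $\hat m\ge l_2$, take $l=\hat m$ in (11). The first sum is then empty. With (10), this proves (8) for $l_0\ge l_2$. Smaller $l_0$ are covered by enlarging $C$.

Next fix $l\ge l_2$. By Lemma 1, applied to the finitely many pairs of orders below $l$, the first sum in (11) tends to zero in probability. Letting $l$ grow and using (10), we find that $G_n\mathbf 1_{\mathcal C_n}\to0$ in probability, uniformly over the sources.

It remains to pass to the mean. Taking $l=\max(l^*+1,l_2)$ in (11) gives $G_n\le l^*+C$ on $\mathcal N\cap\mathcal C_n$. This bound is uniformly integrable by (10). On all of $\mathcal C_n$, the orders $m\ge n$ contribute at most $B/2$, so $G_n\le\log 2n$. Thus $\mathcal N^c$ contributes at most $(\log2n)/n$ to the mean. This proves (7). □

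*Corollary 1:* Let a stationary ergodic source satisfy Condition 1 for every $n$, and suppose that it is not the uniform i.i.d. source. Then $G_n\to0$ in probability for every positive prior.

*Proof:* For some $m$, the conditional entropy of a symbol given the preceding $m$ symbols is less than $\log A$. By the ergodic theorem and Stirling's formula, $-n^{-1}\log P(X^n|m)$ converges almost surely to this entropy. Hence $\Pr(\mathcal C_n)\to1$, and Theorem 1 applies. □

These results may be read as follows. An adversary may try to balance several orders against one another by the choice of the sequence. Any fixed amount of noise destroys the balance, and one order receives almost all of the posterior probability. In particular, Corollary 1 applies to every stationary ergodic process observed through a channel as in Example 2, however slowly the process mixes, unless the output is uniform i.i.d.

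*Remark 1:* The noise cannot be omitted. On the all-zero sequence, $P(x^n|m)\le P(x^n|0)$ for every $m$, and $P(x^n|1)/P(x^n|0)\to1/A$. At least one of the orders $0$ and $1$ is not selected, so $\liminf G_n\ge\log(1+\min\{P(0),P(1)/A\})>0$. □

## IV. Analysis for the FSMX Model Class

Splitting a leaf $s$ into $0s$ and $1s$ multiplies the posterior probability of a tree by $R_s=K_{0s}K_{1s}/(4K_s)$. By Stirling's formula, $K_s$ is within absolute constant factors of $(n_s+1)^{-1/2}$ times the maximized likelihood at $s$. Hence, for an absolute constant $c_0>0$,

$$R_s\ge c_0(n_s+1)^{-1/2}\exp(n_sI_s).\tag{12}$$

Here $I_s\ge0$ is the mutual information of the $2\times2$ table $(\tilde N(asb)/n_s)_{a,b}$, with $I_s=0$ if $n_s=0$.

*Lemma 3:* For every sequence, each leaf $s$ of $\hat T$ has $R_s\le1$, and

$$G_n^{\rm tree}\ge\frac{c_0}2\,\frac{|\hat T|^{3/2}}{(n+|\hat T|)^{1/2}}.\tag{13}$$

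*Proof:* The first assertion follows from the maximality of $\hat T$. Sum the posterior over the trees obtained by splitting a subset of the leaves of $\hat T$. This gives

$$G_n^{\rm tree}\ge\sum_{s\in\hat T}\log(1+R_s)\ge\frac12\sum_{s\in\hat T}R_s.$$

Now use (12), the identity $\sum_{s\in\hat T}(n_s+1)=n+|\hat T|$, and Jensen's inequality. □

*Example 3 (Two-State Hidden Markov Source):* Let $U$ be a stationary symmetric binary Markov chain that changes state with probability $(1-\rho)/2$, where $0<\rho<1$. Let $X$ be its output through a binary symmetric channel with crossover probability $0<\delta<1/2$. This source is stationary and ergodic, is not uniform i.i.d., and satisfies Condition 1. □

*Theorem 3:* For every $0<\epsilon\le1/2$ there is a source as in Example 3 with the following properties.

i) Almost surely, $G_n^{\rm tree}\ge n^{1-\epsilon}$ for all large $n$.

ii) If $P(m+1)/P(m)$ is bounded away from zero, then $G_n\le\exp(-n^c)$ with probability tending to one.

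*Proof:* See Appendix C. □

The reason for the contrast is that neighboring Markov orders differ in exponentially many parameters, whose fluctuations separate the code lengths. A tree has a neighbor for each of its leaves, and that neighbor differs from it in only one parameter.

## V. Discussion

Theorem 1 compares total code lengths, not lengths per symbol. Under its assumptions, the twice-universal mixture gains asymptotically nothing over coding with the single best order. The same holds for prediction. By (3), the predictive distributions of the mixture and of the selected order, for the entire future, differ in total variation by at most $1-e^{-G_n}$.

The theorem also limits the interpretation of the posterior. A posterior probability near one is no evidence that the data are Markov of that order, since it arises on every compressible noisy sequence.

For finite classes, [5] found selection to be a smaller cost than parameter quantization, which costs $O(1)$. Theorem 3 shows that for FSMX models of unbounded depth, selection alone can cost nearly a linear number of nats. This is the setting in which mixing has a substantial advantage.

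Unlike the results of [5], Corollary 1 is not an almost sure statement. Remark 2 in Appendix C shows that it cannot be made one in general. Our theorems say nothing about data outside $\mathcal C_n$, such as uniform i.i.d. data, on which the selected order can diverge [4]. The constants $c$ and $\gamma$ have not been optimized.

## VI. Conclusion

We have evaluated the cost of model selection in two infinite hierarchical classes without assuming an optimal model. It vanishes for Markov orders on all compressible noisy sequences, and it can be $n^{1-\epsilon}$ for FSMX models. It remains open how fast the noise rate may decrease with $n$, and how far the threshold in (5) can be lowered.

## Appendix A
## The Proof of Lemma 1

By conditioning on $U$ we may assume that the symbols are independent. Constants here depend only on $k,l,\delta,A$, and all $O_P$ terms are uniform over the sources.

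For a positive vector $v$ indexed by $\mathcal X^{l+1}$, let $q_v(b|s)$ be the conditional distribution under $v$ of the last symbol given the preceding word $s\in\mathcal X^l$. Let $r_v(b|s)$ be its conditional distribution given only the last $k$ symbols of $s$. Put

$$\Phi(v)=\sum_{s,b}v(sb)\log\frac{q_v(b|s)}{r_v(b|s)}.$$

Let $\nu$ be the vector of counts of the words of length $l+1$, and let $\lambda=E\nu$. Each entry of $\lambda$ is at least $(n-l)\delta^{l+1}$, and $\nu-\lambda=O_P(\sqrt n)$. Stirling's formula gives

$$F_{kl}=\Phi(\nu)-D\log n+O_P(1),\qquad D=\tfrac12(A^l-A^k)(A-1)>0.$$

Write $q=q_\lambda$, $r=r_\lambda$, and $f(sb)=\log(q(b|s)/r(b|s))$. Both $q$ and $r$ are at least $\delta$. The function $\Phi$ is homogeneous of degree one, its gradient at $\lambda$ is $f$, and its Hessian is $O(1/n)$ on $\{v\ge\lambda/2\}$. Therefore

$$F_{kl}=S-D\log n+O_P(1),\qquad S=\sum_{t=1}^{n-l}f(X_t^{t+l}).\tag{14}$$

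Let $\|f\|$ be the maximum norm. Since $\sum_bqf=\sum_bq(f+e^{-f}-1)$, we have $ES=O(n\|f\|^2)$. The same bound holds for the variance of $S$. If $n\|f\|^2\le\sqrt{\log n}$, the term $-D\log n$ dominates (14), and the assertion follows. We may therefore assume that $n\|f\|^2>\sqrt{\log n}$.

Let $\omega$ be the largest change in $\sum_{i=0}^lf(x_i^{i+l})$ that can be caused by changing the middle symbol of a word $x_0^{2l}$. We claim that

$$\|f\|\le C\omega.\tag{15}$$

We show by induction on $i=0,\ldots,l-k-1$ that changing $x_i$ changes $f(x_0^l)$ by $O(\omega)$. By the induction hypothesis, $f(x_0^l)=f_i(x_i^l)+O(\omega)$ for some function $f_i$. Sum $f$ along a long word, and take the mixed difference of this sum in two interior positions at distance $l-i$. Its modulus is at most $2\omega$. After $f$ is replaced by $f_i$ in the terms containing both positions, exactly one term depends on both. Hence, for $|u|=i$, $|w|=l-i-1$, and symbols $a,a'$, the function

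$$b\longmapsto f(uawb)-f(ua'wb)$$

is constant up to $O(\omega)$. Since $|w|\ge k$, this function equals $\log(q(b|uaw)/q(b|ua'w))$. A log ratio of two probability vectors takes a nonnegative and a nonpositive value. The function is therefore $O(\omega)$, which completes the induction.

Thus $\log q(b|s)$ varies by $O(\omega)$ among the words $s$ with given last $k$ symbols. As $r(b|s)$ is a weighted average of these values of $q$, (15) follows.

Cut the time axis into blocks of length $2l+1$. With probability tending to one, at least $n/C$ blocks agree, outside their middle position, with a word attaining $\omega$. Condition on all symbols except the middle symbols of these blocks. Then $S$ is a constant plus a sum of at least $n/C$ independent variables, each with range $\omega$ and variance at least $\delta\omega^2/2$. By the Berry–Esseen theorem, any interval of length $R'$ has conditional probability at most

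$$C\left(\frac{R'}{\omega\sqrt n}+\frac1{\sqrt n}\right).$$

This tends to zero for every fixed $R'$ by (15). Together with (14), it proves the lemma. □

## Appendix B
## The Proof of Lemma 2

For a function $g$ of independent uniform signs $\varepsilon_a$, write $g=\sum_S\hat g(S)\prod_{a\in S}\varepsilon_a$. Let $\Delta_ag$ be its value at $\varepsilon_a=1$ minus its value at $\varepsilon_a=-1$, and let $\Delta_J=\prod_{a\in J}\Delta_a$. Then

$$\hat g(J)=2^{-|J|}E\Delta_Jg,\qquad\sum_{S\supseteq J}\hat g(S)^2\le\max_\varepsilon(\Delta_Jg)^2.\tag{16}$$

The next lemma combines the invariance principle [9, Theorem 2.1] with the Gaussian small-ball inequality of [2].

*Lemma 4 [2], [9]:* Let $g$ have degree at most two and variance $\sigma^2>0$, and let $\sum_{S\ni a}\hat g(S)^2\le I$ for every $a$. Then, with an absolute constant $C$, for all real $y$ and $R>0$,

$$\Pr\{|g-y|\le R\}\le C\left\{(R/\sigma)^{1/2}+(I/\sigma^2)^{1/16}\right\}.$$

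□

We again assume that the symbols are independent. Throughout, $l$ is large in terms of $\delta$ and $A$. Since $l\le l_n$, we have $n\ge e^{\delta l/4}$. The notation $u\lesssim v$ means $u\le e^{o(l)}v$, where the $o(l)$ term depends only on $\delta$ and $A$. A *window* is an interval of positions in $[1,n]$.

For a nonempty word $s$, let $p_t(s)$ be the probability that $s$ occurs starting at $t$. Define

$$\lambda(s)=\sum_tp_t(s),\qquad\Pi(s)=\sum_{t'\ge t+4l}p_t(s)p_{t'}(s),\qquad V_j=\sum_{|s|=j}\frac{\Pi(s)}{(1+\lambda(s))^2},$$

and put $V_0=1$. Whenever $s$ fits at $t$, we have $\delta^{|s|}\le p_t(s)\le e^{-\delta|s|}$. Also, $\sum_b\Pi(sb)\le\Pi(s)$ and $1+\lambda(sb)\ge\delta(1+\lambda(s))$. Hence

$$V_j\le A^j,\qquad V_{j+1}\le\delta^{-2}V_j.\tag{17}$$

Put $\kappa=\delta/10=100c$.

**Step 1: The case $V_l<e^{\kappa l}$.** We show that the order $l$ is unlikely to compress. Let $Q$ be the number of windows of length $l$ whose word also occurs elsewhere. The sequential form of (1) gives $-\log P(X^n|l)\ge(n-Q)\log A$.

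Repetitions at distance less than $4l$ contribute at most $8lne^{-\delta l}$ to $EQ$. The other repetitions of a word $w$ contribute at most $\min\{\lambda(w),2\Pi(w)\}$.

If $\lambda(w)\le2$, this minimum is at most $18\Pi(w)/(1+\lambda(w))^2$. If $\lambda(w)>2$, then $2\Pi(w)\ge\lambda(w)(\lambda(w)-8le^{-\delta l})\ge\lambda(w)^2/2$, so

$$\Pi(w)/(1+\lambda(w))^2\ge1/9.\tag{18}$$

Using $\lambda(w)\le ne^{-\delta l}$, we obtain

$$EQ\le8lne^{-\delta l}+(18+9ne^{-\delta l})V_l\le ne^{-\kappa l}.$$

Some word of length $l$ has $\lambda(w)\le2$, since otherwise (18) would give $V_l\ge A^l/9$. Hence $n\le4\delta^{-l}$, and so $n^\gamma\le2e^{\kappa l/4}$. By Markov's inequality, the second condition in (6) has probability at most $2(\log A)n^\gamma e^{-\kappa l}\le e^{-cl}$.

From now on assume that $V_l\ge e^{\kappa l}$. Choose $j\in\{k,l\}$ with $V:=V_j=\max(V_k,V_l)$. Then $e^{o(l)}=V^{o(1)}$, and (17) gives $j\ge l^{3/4}$.

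**Step 2: A random restriction.** Mark each position independently with probability $\theta=V^{-2/5}$. Note that $\theta l\to0$. A *site* is a marked position $a$ with $l<a<n-l$ and no other mark at distance less than $4l$.

Let $X'$ be an independent copy of $X=X^n$, and give each site an independent uniform sign $\varepsilon_a$. Replace $X_a$ by $X'_a$ at the sites with $\varepsilon_a=-1$. The resulting sequence has the same law as $X$. Let $N_\varepsilon(s)$ be its counts, and let $g(\varepsilon)$ be its value of $F_{kl}$. We regard $g$ as a function of the signs, given $X$, $X'$, and the marks.

By (1), $g$ is a constant plus a sum of terms of four kinds, with counts taken in the modified sequence:

$$\begin{array}{ll}+\log\Gamma(N(s)+1/2),\ \ |s|=l+1;\qquad&-\log\Gamma(N^\circ(s)+A/2),\ \ |s|=l;\\[2pt]-\log\Gamma(N(s)+1/2),\ \ |s|=k+1;&+\log\Gamma(N^\circ(s)+A/2),\ \ |s|=k.\end{array}\tag{19}$$

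The last kind is constant if $k=0$ and is then omitted. For the words of length $k$ or $l$, the difference $N(s)-N^\circ(s)\in\{0,1\}$ does not depend on $\varepsilon$.

No window of length at most $l+1$ contains two sites. Therefore

$$N_\varepsilon(s)=N_0(s)+\sum_ah_{a,s}(\varepsilon_a),\tag{20}$$

where $N_0(s)$ does not depend on $\varepsilon$, and $h_{a,s}\in[0,l+1]$ counts the occurrences of $s$ that contain $a$. We say that $a$ *touches* $s$ if $h_{a,s}$ is not identically zero. A site touches at most $8(l+1)$ terms of (19).

Let $\mathcal R$ be the event that, for all $\varepsilon$ and all $s$ with $1\le|s|\le l+1$,

$$l^{-3}(1+\lambda(s))\le1+N_\varepsilon(s)\le l^3(1+\lambda(s)).\tag{21}$$

We claim that $\Pr(\mathcal R^c)\le e^{-l}$. The count $N_\varepsilon(s)$ is at least the number of windows without marks on which $X$ equals $s$. This number has mean at least $\lambda(s)/2$. It is at most the number of windows in which, at each position, either $X$ agrees with $s$ or the position is marked and $X'$ agrees with $s$. This number has mean at most $(1+\theta)^{l+1}\lambda(s)\le2\lambda(s)$.

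Split the windows according to their starting point modulo $l+1$. Within each class the indicators are independent. For the upper bound in (21), apply to each class the Chernoff bound $\Pr\{\text{count}\ge x\}\le2^{-x}$, which holds when $x$ is at least six times the mean. Take $x=l^3(1+\lambda(s))/(2l+2)$.

The lower bound is trivial if $1+\lambda(s)\le l^3$. Otherwise some class has mean at least $\lambda(s)/(2l+2)\ge l^2/5$, and its count is below half its mean with probability at most $e^{-l^2/40}$. A union bound over at most $A^{l+2}$ words proves the claim.

**Step 3: Upper bounds for differences.** By (20), $\Delta_J$ of a term of (19) equals $\prod_{a\in J}\Delta_ah_{a,s}$ times an average of the $|J|$th derivative of that term over the range of the count. For $x\ge1/2$ and $r=2,3$, the $r$th derivative of $\log\Gamma(x)$ is $O(x^{1-r})$. So on $\mathcal R$, for $|J|=2,3$,

$$|\Delta_J(\text{term of }s)|\lesssim(1+\lambda(s))^{1-|J|}\,\mathbf 1\{\text{every }a\in J\text{ touches }s\}.\tag{22}$$

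For first differences, note that the total count of the words of each length is fixed. We may therefore subtract $\log n$ times the count from every $\log\Gamma$ in (19). The first derivative then becomes $O(l)$, by (21) and $\lambda(s)\ge n\delta^{l+1}/2$. Hence, on $\mathcal R$,

$$\sum_{S\ni a}\hat g(S)^2\le\max_\varepsilon(\Delta_ag)^2\lesssim1.\tag{23}$$

If three sites touch $s$, they lie in three disjoint windows, and the outer two windows start at least $4l$ apart. Choosing the windows, the sites in them, and their signs, we see that the expected number of such triples is at most $(2(l+1)\theta)^3\Pi(s)\lambda(s)$. By (16), (22), the Cauchy–Schwarz inequality, and (17),

$$E\Big[\mathbf 1_{\mathcal R}\sum_{|S|\ge3}\hat g(S)^2\Big]\lesssim\theta^3(V_k+V_{k+1}+V_l+V_{l+1})\lesssim V^{-1/5}.\tag{24}$$

**Step 4: Pairs of sites without cancellation.** We need a set $Z\subseteq[-l,l]\setminus\{-1,0,j\}$ of at most $6l^{2/3}$ integers, and symbols $z_i\in\{0,1\}$ for $i\in Z$, with the following property:

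(P) Any two different subintervals of $[-l,l]$ of equal length at least $l^{3/4}$ have a pair of corresponding positions that both lie in $Z$ and carry different symbols.

To construct them, include each allowed integer independently with probability $l^{-1/3}$, and give it a uniform symbol. Two given starting points provide at least $l^{3/4}/4$ disjoint pairs of corresponding allowed positions. They therefore violate (P) with probability at most $\exp(-l^{1/12}/8)$. There are $O(l^2)$ pairs of starting points, and $|Z|\le6l^{2/3}$ has probability at least $1/2$. So a suitable choice exists, and we fix it.

Call a pair $(t,t')$ with $t'\ge t+4l$ *clean* if the following hold.

1. Both $t$ and $t'$ are sites.
2. The words $X_t^{t+j-1}$ and $X_{t'}^{t'+j-1}$ are equal to one word $w$.
3. $X_t=X_{t'}=0$ and $X'_t=X'_{t'}=1$.
4. $X_{t+i}=X_{t'+i}=z_i$ for all $i\in Z$.
5. $X_{t-1}=X_{t+j}=0$ and $X_{t'-1}=X_{t'+j}=1$.

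Let $\bar w$ be $w$ with its first symbol changed to $1$. Suppose that both sites of a clean pair touch a word $s$ with $l^{3/4}\le|s|\le l+1$. By (P), all windows involved have the same offset relative to their site. By property 5, they contain neither offset $-1$ nor offset $j$. Hence they start at the site, and $s$ is a prefix of $w$ or of $\bar w$.

For such a prefix, $h_{t,s}$ and $h_{t',s}$ are the indicator of the same sign. Let $M(s)$ and $M^\circ(s)$ be the counts without the occurrences containing $t$ or $t'$, and put $\varphi(x)=\log(1+1/x)$. Then

$$\Delta_{\{t,t'\}}\log\Gamma(N(s)+1/2)=\varphi(M(s)+1/2),$$

$$\Delta_{\{t,t'\}}\log\Gamma(N^\circ(s)+A/2)=\varphi(M^\circ(s)+A/2).$$

We work on $\mathcal R$ and distinguish three cases.

*Case $j=k$.* Only the words $w$ and $\bar w$ of length $k$ contribute. Thus

$$\Delta_{\{t,t'\}}g\ge\varphi(M^\circ(w)+A/2)\gtrsim(1+\lambda(w))^{-1}.$$

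*Case $j=l$ and $k\ge l^{3/4}$.* The terms of order $l$ contribute at most $-\varphi(M^\circ(w)+A/2)$. For each of $w$ and $\bar w$, with prefixes $s$ and $sb$ of lengths $k$ and $k+1$, the terms of order $k$ contribute

$$\varphi(M^\circ(s)+A/2)-\varphi(M(sb)+1/2).$$

This is nonpositive, because $M(sb)\le M^\circ(s)$ and $\varphi$ is decreasing.

*Case $j=l$ and $k<l^{3/4}$.* The terms of order $l$ are as in the preceding case. The words in the terms of order $k$ have $\lambda(s)\ge n\delta^{k+1}/2\gtrsim n$. By (22), their total contribution has modulus $\lesssim1/n$. This is negligible in comparison, since $1+\lambda(w)\le2ne^{-\delta l/4}$.

In every case, $\Delta_{\{t,t'\}}g$ has a sign that does not depend on $\varepsilon$, and its modulus is $\gtrsim(1+\lambda(w))^{-1}$. By (16), on $\mathcal R$,

$$\sum_{|S|=2}\hat g(S)^2\gtrsim Y:=\sum_{t'\ge t+4l}Y_{tt'},\qquad Y_{tt'}=\frac{\mathbf 1\{(t,t')\text{ is clean}\}}{(1+\lambda(X_t^{t+j-1}))^2}.\tag{25}$$

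**Step 5: There are many clean pairs.** Call a word of length $j$ *adapted* if it begins with $0$ and agrees with $z$ on $Z\cap[1,j-1]$. Let $w$ be adapted, and let $t,t'\in(l,n-l)$ with $t'\ge t+4l$. The pair is clean with word $w$ with probability at least

$$\theta^2(1-\theta)^{16l}\delta^{2|Z|+6}p_t(w)p_{t'}(w)\gtrsim\theta^2p_t(w)p_{t'}(w).$$

Every word becomes adapted after a change of at most $|Z|+1$ symbols. This map is at most $A^{|Z|+1}$-to-one, and it changes $p_t$ and $\lambda$ by factors of at most $\delta^{-|Z|-1}=e^{o(l)}$. Moreover, each of the $2l+1$ positions $t$ outside $(l,n-l)$ contributes at most $\sum_wp_t(w)\lambda(w)/(1+\lambda(w))^2\le1$ to $V_j$. Consequently,

$$EY\gtrsim\theta^2(V-2l-1)\gtrsim V^{1/5}.\tag{26}$$

The variable $Y_{tt'}$ depends only on the symbols and marks at distance less than $4l$ from $\{t,t'\}$. It is therefore independent of every other term of $Y$ whose two indices are at distance at least $8l$ from $\{t,t'\}$.

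Condition on all symbols and marks within distance $9l$ of $\{t,t'\}$. This determines $Y_{tt'}$. It also determines the word $w$ of length $j$ at each of the $O(l)$ positions $u$ within distance $8l$. The conditional expected number of other occurrences of $w$ is at most $O(l)+\lambda(w)$. So the terms of $Y$ having $u$ as an index have conditional expected sum $O(l)$. It follows that $\operatorname{Var}Y\le Cl^2EY$, and Chebyshev's inequality gives

$$\Pr\{Y<EY/2\}\lesssim V^{-1/5}.\tag{27}$$

**Step 6: Conclusion.** Let $g_2$ be the part of $g$ of degree at most two. By (24) and Markov's inequality,

$$\Pr\{\mathcal R,\ |g-g_2|>1\}\lesssim V^{-1/5}.$$

On $\mathcal R\cap\{Y\ge EY/2\}$, the bounds (23), (25), and (26) allow us to apply Lemma 4 to $g_2$ with $\sigma^2\gtrsim V^{1/5}$, $I\lesssim1$, and $R=2V^{1/20}$. The resulting conditional probability is $\lesssim V^{-1/40}+V^{-1/80}$. Together with (27), this gives

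$$\Pr\{|F_{kl}-y|\le V^{1/20}\}\le V^{-1/80+o(1)}+e^{-l}.$$

Since $V\ge e^{100cl}$, we have $V^{1/20}\ge e^{5cl}$, and the right-hand side is at most $e^{-cl}$ for large $l$. □

## Appendix C
## The Proof of Theorem 3

Put $\xi=\rho\delta/(1-\delta)$ and $d=\lfloor(1-\epsilon/2)\log_2n\rfloor$. As $\delta\to1/2$ and $\rho\to1$, we have $\delta\xi^2\to1/2$. We can therefore fix $\delta$ and $\rho$ so that

$$n(\delta\xi^2)^d\ge n^{\epsilon/4}\qquad\text{for all }n.\tag{28}$$

Constants below may depend on $\delta$ and $\rho$.

Let $P^*$ be the law of the source. Then $P^*(x_1\cdots x_r)=(\tfrac12,\tfrac12)M_{x_1}\cdots M_{x_r}(1,1)^T$, where $M_x$ is the transition matrix times the diagonal matrix of the probabilities of emitting $x$. We have $\det M_x=\rho\delta(1-\delta)$. Multiplicativity of the determinant gives

$$\det\big(P^*(asb)\big)_{a,b}=\tfrac14\rho(1-2\delta)^2\{\rho\delta(1-\delta)\}^{|s|}.$$

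Also, $\delta^{|s|}\le P^*(s)\le(1-\delta)^{|s|}$. So the normalized table $(P^*(asb)/P^*(s))_{a,b}$ has determinant at least $\xi^{|s|}/C$.

Next we show that almost surely, for all large $n$ and all words with $|w|\le d+2$,

$$|\tilde N(w)-nP^*(w)|\le C(\log n)^2\left(\sqrt{nP^*(w)}+1\right).\tag{29}$$

The $r$-step transition probabilities of the hidden chain are at most $1+\rho^r$ times the stationary probabilities. Split the positions into $\lceil C\log n\rceil$ residue classes. For a suitable $C$, the joint law of the windows in one class is at most twice the product of their marginal laws. Bernstein's inequality in each class then gives (29) for a given $w$, except with probability $O(n^{-4})$. There are $O(n)$ words, so the Borel–Cantelli lemma applies.

Let $|s|\le d$. By (28), $nP^*(s)\ge n^{\epsilon/4}\xi^{-2|s|}$. By (29), the table $(\tilde N(asb)/n_s)_{a,b}$ differs from the true normalized table by $o(1)\,\xi^{|s|}$, uniformly in $s$. Its determinant is thus at least $\xi^{|s|}/C$.

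Each entry of a $2\times2$ probability table differs from the product of its marginals by the determinant, up to sign. Pinsker's inequality therefore gives $I_s\ge\xi^{2|s|}/C$. By (12) and (28), almost surely for all large $n$,

$$\log R_s\ge n^{\epsilon/4}/C\qquad\text{for all }|s|\le d.\tag{30}$$

By Lemma 3, $\hat T$ has no leaf of depth at most $d$. Hence $|\hat T|\ge2^{d+1}\ge n^{1-\epsilon/2}$. The right-hand side of (13) increases with $|\hat T|$, so $G_n^{\rm tree}\ge n^{1-3\epsilon/4}/C$. This proves i).

The code (1) of order $m$ and the code (4) of the full tree of depth $m$ differ only in their treatment of the first $m$ symbols. Their lengths therefore differ by $O(m\log n)$. By (30), for all $m\le d$,

$$\log P(X^n|m+1)-\log P(X^n|m)\ge n^{\epsilon/4}/C.\tag{31}$$

Under the assumption of ii), it follows that $\hat m>d$, and hence $\hat m\ge\log n$, almost surely for all large $n$. As in Corollary 1, $\Pr(\mathcal C_n)\to1$. Theorem 2 with $l_0=\log n$ now proves ii). □

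*Remark 2:* For the same source, take $P(m)\propto\exp(-4^m)$. Orders $m>d$ have prior probability $O(\exp(-n^{3/2}))$, so $\hat m\le d$ for large $n$. By (31), $\hat m\to\infty$ almost surely, so the selected order changes infinitely often.

By (29), for large $n$ every order $m\le d$ assigns probability at least $\delta/2$ to either next symbol. Suppose that the selected order has posterior probability $p$ just before a change. It retains at least $p\delta/2$ after the change, so its successor has at most $1-p\delta/2$. The smaller of $p$ and $1-p\delta/2$ is at most $1/(1+\delta/2)$. Hence $\limsup G_n\ge\log(1+\delta/2)$ almost surely. □
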